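\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\exn}{\mathbf{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{rema}{Remark}

\begin{document}

\title{On the cost of computing stationary distributions of stochastic neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies the work needed to find, with error $2^{-k}$, the stationary distribution of a fixed network of non-linear Poisson neurons with bounded firing rates, bounded memory and constant weights. Simulation requires work exponential in~$k$. We assume that the refractory functions are piecewise constant, and that their break points and those of the post-synaptic kernels are commensurable. Suppose that the kernels are piecewise constant, or that they are piecewise exponential polynomials and the activation functions are bounded and analytic in a strip. We show that the stationary density is then within $2^{-k}$ in $L^1$ of a matrix product of dimension $\exp\{O(\sqrt{k\ln k})\}$. For efficiently computable data, a deterministic algorithm finds this product and the firing rates within a time bound of the same form. For piecewise analytic kernels and such analytic activation functions, the bounds are $\exp\{O(k^{2/3})\}$. The exponent $1/2$ cannot be lowered. For an explicit network of 49 neurons with rectangular kernels, at almost all sufficiently small values of its two rate parameters, the least possible dimension is $\exp\{k^{1/2+o(1)}\}$. Moreover, for a certain fixed number of neurons, with weights and activation functions given as input, the exponential time hypothesis rules out computing the rates in time $\exp\{o(\sqrt{k/\ln k})\}$ times a polynomial in the input length.
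\end{abstract}

{\small\textit{Keywords:} Neural networks, non-linear Hawkes process, stationary distribution, matrix product, computational complexity.}

\section{Introduction}

A neuron signals by emitting brief electrical pulses, called spikes. Each spike changes, for a limited time, the membrane potentials of the cells that receive it, and thereby the chances that these cells fire in their turn. The non-linear Poisson neuron keeps just these features: its firing intensity is a function of the sum of the responses to recent spikes. Networks of such neurons are also known as non-linear Hawkes processes. See~\cite{GK} for the physiological background and~\cite{Pillow} for an application to recorded data. Firing rates and frequencies of short spike patterns in a long recording are functionals of the stationary distribution of the network, so one would like to be able to compute that distribution.

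When the rates and the memory are bounded, the stationary distribution exists and is unique~\cite{BM}. Borovkov, Decrouez and Gilson~\cite{BDG} described it by a density on an infinite hierarchy of simplices, indexed by the numbers of spikes in the memory window. They derived differential equations linking each level of the hierarchy to the next, solved them for a neuron with at most two spikes in its window, and observed that a general solution seemed out of reach. They proposed two approximations instead. Capping the number of spikes gives a super-exponentially small error. Discretising time gives finite Markov chains whose stationary laws converge weakly. Even if the latter error is granted to be a power of the time step, combining the two to reach accuracy $2^{-k}$ leads to $\exp\{O(k^2/\ln k)\}$ unknowns.

Averaging over simulated spike trains \cite{Ogata,HL} needs of the order of $4^k$ samples. Quasi-renewal closures~\cite{GDT} and loop expansions~\cite{Ocker} are useful in practice, but do not guarantee a prescribed accuracy. Explicit stationary laws are available for networks built to sample from a given distribution~\cite{Buesing,SS}. For general networks with an unbounded number of spikes in the window, we know of no earlier method whose cost is sub-exponential in~$k$. In the negative direction, Baeumer and Kresin~\cite{BK} showed that the existence of a stationary regime is undecidable for networks of growing size with unbounded rates. That does not bear on a fixed network with bounded rates, which is the object of this paper.

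We show that, for the usual shapes of post-synaptic kernels and under the assumptions listed below, the worst-case cost is $\exp\{k^{1/2+o(1)}\}$. This is less than any power of the inverse error, and more than any power of the number of digits.

Section~\ref{secMod} describes the model and the assumptions. The weights are constant, the refractory functions are piecewise constant, and all break points are commensurable. The activation functions must be analytic unless the kernels are piecewise constant.

In Section~\ref{secApp} we approximate the stationary density, in total variation, by a product of matrices with one factor for each spike. Dimension $\exp\{O(\sqrt{k\ln k})\}$ suffices for kernels pieced together from exponential polynomials, and $\exp\{O(k^{2/3})\}$ for piecewise analytic kernels. When the data are efficiently computable, the construction is a deterministic algorithm with the same bounds on its running time.

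Section~\ref{secLow} gives a network with rectangular kernels for which, at almost all small values of its rates, every such approximation has dimension at least $\exp\{k^{1/2-o(1)}\}$. This bound is unconditional.

Section~\ref{secComp} concerns arbitrary algorithms, the number of neurons being fixed and the weights and activation functions being part of the input. Under the exponential time hypothesis, the exponent $1/2$ is again optimal. Unless $\mathrm{P}=\mathrm{NP}$, there is no general solution of the equations of~\cite{BDG} from which $k$ digits of a firing rate could be obtained in polynomial time.

Several of the tools come from other fields. Matrix products for stationary laws are familiar from~\cite{DEHP}, and their continuous form from~\cite{VC}. Sub-polynomial dimension bounds are known for gapped quantum spin chains~\cite{AKLV}. Folding the time axis of a delayed system into two dimensions goes back at least to~\cite{AGLM}. For quantum feedback, such a folding is used in~\cite{Grimsmo}, at a cost exponential in the number of delay intervals, and matrix products are used numerically in~\cite{PZ}. Cutting a two-dimensional structure at its sparse layers is the idea behind planar separators~\cite{LT,Baker}. The lower bounds use computation by queues~\cite{BZ}, palindromes as a test of the information crossing a cut~\cite{Hennie}, and polynomial interpolation~\cite{Valiant}.

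\section{Network dynamics and its description by folded spike trains}
\label{secMod}

We work with Model~I of~\cite{BDG}. There are $N$ neurons, and neuron $i$ fires with intensity
\begin{equation}\label{rate}
R_i(t)=\varsigma_i(J_i(t))\,r_i(t-T_i(t)),\qquad
J_i(t)=v_i+\sum_{j}W_{ij}\sum_{T_{j,n}<t}\epsilon_{ij}(t-T_{j,n}).
\end{equation}
Here $T_{j,n}$ are the spike times of neuron $j$, and $T_i(t)$ is the last spike time of neuron $i$ before~$t$. We call $J_i$ the influx. The activation functions $\varsigma_i$ are continuous and non-decreasing, with $0<\underline\varsigma\le\varsigma_i\le\overline\varsigma<\infty$. The kernels $\epsilon_{ij}$ vanish outside $[0,\Theta]$. The refractory functions $r_i$ take values in $[0,1]$ and equal one on $(\Theta,\infty]$. An external Poisson source is treated as a neuron with constant $\varsigma_i$ and $r_i\equiv1$.

The state of the network is the collection of spikes fired during the last $\Theta$ time units. We write $\pi$ for its stationary distribution.

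\smallskip

{\bf Assumptions.} We suppose that the time unit can be chosen so that $\Theta$ is an integer, each $r_i$ is constant on each interval $I_l:=(l,l+1)$, $l\in\Z$, and one of the following holds.
\begin{itemize}
\item[(S)] Every kernel is constant on each $I_l$.
\item[(E)] On each $I_l$, every kernel is an exponential polynomial, that is, a finite linear combination of functions $t^ne^{at}$, $a\in\mathbb{C}$. Each $\varsigma_i$ has a bounded analytic extension to a strip around~$\R$.
\item[(A)] On each $I_l$, every kernel agrees with a function analytic in a neighbourhood of the disc $|z-l|\le6$. The $\varsigma_i$ are as in~(E).
\end{itemize}
Case~(E) includes sigmoid activation of logistic type together with truncated exponentials, alpha functions, raised cosines or splines, the delays and cut-offs being rational. The condition on the kernels in~(A) holds, for a small enough time unit, whenever the break points are commensurable and each piece is analytic up to its end points.

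We call the network \emph{effective} if the following can be computed to $k$ binary digits in time $k^{O(1)}$: the real constants in its description; the values $\varsigma_i(x)$ at rationals $x=O(k)$ having $k^{O(1)}$ bits; and, under~(A), the first $k$ Taylor coefficients at $l$ of the kernel pieces. Under~(S) we require the constants to be rational.

\smallskip

{\bf Folding.} A spike of neuron $i$ at time $l+x$, where $l\in\Z$ and $0<x<1$, is said to have \emph{label} $a=(i,l)$ and \emph{phase}~$x$. We always list spikes in order of increasing phase. For a finite set $\cA$ of labels, let $\cX(\cA)$ be the space of all lists
\[
\bx=((a_1,x_1),\ldots,(a_n,x_n)),\qquad n\ge0,\quad a_\nu\in\cA,\quad 0<x_1<\cdots<x_n<1,
\]
and put $|\bx|:=n$. The measure $d\bx$ is counting measure on the labels times Lebesgue measure on the phases, the empty list having mass one. For disjoint $\cA$ and $\cB$, merging lists identifies the measure space $\cX(\cA)\times\cX(\cB)$ with $\cX(\cA\cup\cB)$, up to null sets.

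After shifting the memory window to $(0,\Theta]$, the state of the network is a list with labels in $\{1,\ldots,N\}\times\{0,\ldots,\Theta-1\}$. Let $\psi$ be the density of $\pi$, which exists by~\eqref{pj} below. A \emph{matrix product of dimension $D$} is a function
\begin{equation}\label{mp}
f(\bx)=\bu\,A_{a_1}(x_1)\cdots A_{a_n}(x_n)\,\bv,
\end{equation}
where $\bu$ is a row vector, $\bv$ is a column vector, and the $A_a(x)$ are $D\times D$ matrices with bounded measurable entries. Put
\[
D(k):=\min\Bigl\{D:\ \int|f-\psi|\,d\bx\le2^{-k}\ \mbox{for some matrix product $f$ of dimension }D\Bigr\}.
\]

\smallskip

{\bf Blocks.} Fix an integer $\Lambda\ge N\overline\varsigma+1$ and add a dummy neuron~$0$, which influences no other neuron and has rate $R_0:=\Lambda-\sum_{i\ge1}R_i\ge1$. The spike times of all $N+1$ neurons then form a Poisson process of rate~$\Lambda$. Let the \emph{block} $X_t$ consist of all the spikes in $((t-1)\Theta,t\Theta]$. The blocks form a Markov chain, and $|X_1|,|X_2|,\ldots$ are independent Poisson variables with mean $\gamma:=\Lambda\Theta$. Given $X_0=\bx_0$, the density of $(X_1,\ldots,X_j)$ is
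\begin{equation}\label{pj}
p_j(\bx_0,\ldots,\bx_j)=e^{-j\gamma}\prod R_i(T),
\end{equation}
with one factor for each spike in $\bx_1,\ldots,\bx_j$, fired by neuron $i$ at time~$T$.

Two copies of the network that use the same Poisson times, and the same uniform variables to assign them to neurons, agree from the first empty block onwards. Hence, for any initial state, the density $\psi_m$ of the state at time $m\Theta$ satisfies
\begin{equation}\label{mix}
\int|\psi_m-\psi|\,d\bx\le2(1-e^{-\gamma})^m.
\end{equation}

\section{Approximation of $\pi$ by matrix products}
\label{secApp}

In this section all constants, including those in $O(\cdot)$, may depend on the network.

\begin{thm}\label{ThmDim}
There is a constant $C$ such that, for all $k\ge2$,
\begin{equation}\label{main}
D(k)\le
\begin{cases}
\exp\{C\sqrt{k\ln k}\}&\mbox{under {\rm(S)} or {\rm(E)}},\\
\exp\{Ck^{2/3}\}&\mbox{under {\rm(A)}}.
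\end{cases}
\end{equation}
The entries of the approximating matrices can be taken to be polynomials with rational coefficients.
\end{thm}

\begin{thm}\label{ThmAlg}
For an effective network satisfying {\rm(S)}, {\rm(E)} or {\rm(A)}, a deterministic algorithm computes such a matrix product. It also computes, with error at most $2^{-k}$, the stationary firing rates and (in total variation) the stationary joint law of the numbers of spikes of the $N$ neurons in the window. The number of bit operations is bounded by the right-hand side of~\eqref{main}, with another~$C$.
\end{thm}

\begin{rema}{\em
The bounds are asymptotic in $k$ for a fixed network. The constant $C$ grows with the size of the network, and we make no claim about practical efficiency. We do not know whether the exponent $2/3$ is sharp.
}\end{rema}

The proof combines two ways of integrating out the past. Consider case (S) or~(E). If one moves from block to block, a block with $s$ spikes costs $k^{O(s)}$. If one moves through the phases in $j$ blocks simultaneously, the cost is $k^{O(j)}$, even when the blocks are crowded. Neither way suffices alone, since both $s\asymp k/\ln k$ and $j\asymp k$ matter at accuracy $2^{-k}$. However, $j$ consecutive blocks with more than $s$ spikes each have probability only about $s^{-sj}$.

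Call a matrix product \emph{polynomial} if $\bu,\bv$ are rational and its matrix entries are polynomials with rational coefficients. Call it \emph{graded} if, in addition, the matrix indices are divided into levels $0,\ldots,k$ and every $A_a(x)$, acting on row vectors, sends each level into strictly higher ones. A graded product vanishes when $|\bx|>k$.

\begin{lemm}\label{LemOps}
{\rm(a)} The sum and the product of matrix products of dimensions $D$ and $D'$ are matrix products of dimensions $D+D'$ and $DD'$. A sum of graded products is graded, and so is the product of a graded and a polynomial one.

{\rm(b)} Integrating a graded product on $\cX(\cA\cup\cB)$ over $\cX(\cB)$ gives a graded product on $\cX(\cA)$ of the same dimension.

{\rm(c)} Suppose that $f$ vanishes when $|\bx|>s$ and, for each sequence of labels, is a rational polynomial of degree at most $\Delta$ in the phases. Then $f$ is a polynomial matrix product of dimension at most $(s+1)(|\cA|(\Delta+1))^s$.
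\end{lemm}

\begin{proof}
(a) Take direct sums and Kronecker products. A factor that does not depend on spikes with some label assigns the identity matrix to that label.

(b) Put $B:=\sum_{b\in\cB}A_b$, and let $U'=UB$, $U(0)=I$. Iterating this equation gives
\[
U(x)^{-1}U(x')=\sum_{n\ge0}\int_{x<y_1<\cdots<y_n<x'}B(y_1)\cdots B(y_n)\,dy_1\cdots dy_n.
\]
The right-hand side accounts for all spikes with labels in $\cB$ between the phases $x$ and~$x'$. So the integral has the form~\eqref{mp}, with matrices $UA_aU^{-1}$, $a\in\cA$, and vectors $\bu$ and $U(1)\bv$. By the grading, the series for $U$ stops after $k+1$ terms. So does the analogous series for $U^{-1}$, which solves $Y'=-BY$. Thus $U^{\pm1}$ are rational polynomials, and they do not lower levels.

(c) Index the matrices by the words $\omega=(a_1,e_1)\cdots(a_n,e_n)$ with $n\le s$ and $0\le e_\nu\le\Delta$. Let $A_a(x)$ have entry $x^e$ in row $\omega$ and column $\omega(a,e)$, and zeros elsewhere. Let $\bu$ select the empty word, and let $\bv_\omega$ be the coefficient of $x_1^{e_1}\cdots x_n^{e_n}$ in $f$ for the labels $a_1,\ldots,a_n$.
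\end{proof}

In the next lemma the blocks $\bx_0,\ldots,\bx_j$ are merged into one list.

\begin{lemm}\label{LemSeg}
For large $k$ and $1\le j\le k$, there is a graded product $\tilde p_j$, with entries of degree $k^{O(1)}$, such that
\begin{equation}\label{rel}
|\tilde p_j-p_j|\le2^{-2k}p_j\qquad\mbox{when}\quad|\bx_0|+\cdots+|\bx_j|\le k.
\end{equation}
Its dimension is $k^{O(j)}$ under {\rm(S)} or {\rm(E)}, and $\exp\{O(j\ln^2k+\sqrt{jk})\}$ under~{\rm(A)}.
\end{lemm}

\begin{proof}
\emph{Step 1: polynomial rates.} By the \emph{counts} at a given time we mean the $N\Theta$ numbers of spikes of neuron $i$ with ages in $I_l$, for $1\le i\le N$ and $0\le l<\Theta$. The refractory factors in~\eqref{rate} are functions of the counts, and under~(S) so are the rates themselves. Round the non-zero values of these functions to dyadic rationals, with relative error at most $2^{-4k}$. Lagrange interpolation on $\{0,\ldots,k\}^{N\Theta}$ turns them into polynomials in the counts of degree $O(k)$.

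Under (E) or~(A), let $\epsilon^{(l)}$ be the analytic continuation of a kernel from~$I_l$. We have
\begin{equation}\label{sep}
\Bigl|\epsilon^{(l)}(l+y-x')-\sum_{c\in\cC}h_c(y)g_c(x')\Bigr|\le2^{-4k},\qquad y\in[0,2],\quad x'\in[0,1],
\end{equation}
with rational polynomials $h_c,g_c$ of degree $O(k)$, where $g_0=1$ and the $g_c$ are common to all kernel pieces. Indeed, under~(E) the translates of the pieces span a finite-dimensional space. This gives an exact expansion with $|\cC|=O(1)$ and real entire factors, which we replace by rounded Taylor polynomials. Under~(A), replace $\epsilon^{(l)}$ by a rounded Taylor polynomial of degree $O(k)$ and expand in powers of~$x'$. Then $g_c(x')=(x')^c$, $|\cC|=O(k)$, and Cauchy's estimates give $h_c=O(4^{-c})$ on $[0,2]$. Under~(S), just put $\cC=\{0\}$ and $g_0=1$.

Using~\eqref{sep} and rounding $v_i$ and $W_{ij}$ changes the influxes by $O(k2^{-4k})$. They stay in an interval $[-C_1k,C_1k]$. On $[-2C_1k,2C_1k]$, the $n$th Chebyshev coefficient of $\varsigma_i$ is $O((1+c_1/k)^{-n})$ for some $c_1>0$ \cite[Chapter~8]{Tref}. The $n$th Chebyshev polynomial of that interval is bounded by $(1+c_1/(2k))^n$ in a complex neighbourhood of $[-C_1k,C_1k]$ of small fixed width. So a rounded Chebyshev interpolant of degree $O(k^2)$ is within $2^{-4k}$ of $\varsigma_i$ in this neighbourhood, and we use it in place of~$\varsigma_i$.

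Denote the resulting rates by $\tilde R_i$, and put $\tilde R_0:=\Lambda-\sum_{i\ge1}\tilde R_i$. Since $\varsigma_i\ge\underline\varsigma$ and $R_0\ge1$, in all three cases
\begin{equation}\label{Rt}
\tilde R_i=R_i\,(1+O(k2^{-4k})),\qquad 0\le i\le N.
\end{equation}

\emph{Step 2: moving through the phases.} Let $\cA_j$ be the set of the $O(j)$ labels of the $j+1$ blocks. Let $\bg_a(x)\in\R^{\cA_j\times\cC}$ have coordinates $g_c(x)$ in the positions $(a,c)$ and zeros elsewhere. For the $\nu$th spike of the merged list, put
\[
L_\nu:=\sum_{\nu'<\nu}\bg_{a_{\nu'}}(x_{\nu'}),\qquad M_\nu:=\sum_{\nu'>\nu}\bg_{a_{\nu'}}(x_{\nu'}).
\]
At time $l+x$, the age of a spike fired at $l'+x'$ lies in $I_{l-l'}$ if $x'<x$, and in $I_{l-l'-1}$ if $x'>x$. Use~\eqref{sep} with $y=x$ in the first case and $y=x+1$ in the second. Ages outside $(0,\Theta)$ contribute nothing. It follows that, at the time of the $\nu$th spike, the counts and the approximate influxes are affine in $(L_\nu,M_\nu)$, with coefficients that are polynomials in $x_\nu$ determined by~$a_\nu$. The product of the approximate rates in~\eqref{pj} therefore equals
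\begin{equation}\label{prodQ}
\prod_{\nu}Q_{a_\nu}(x_\nu,L_\nu,M_\nu),
\end{equation}
where the $Q_a$ are polynomials of degree at most $q=k^{O(1)}$, and $Q_a=1$ for the labels of~$\bx_0$.

After $\nu$ spikes have been read, let $S_\nu$ be the sum of their vectors $\bg$. Let $\Phi_\nu(M)$ be the product of the first $\nu$ factors in~\eqref{prodQ}, viewed as a polynomial in the sum $M$ of the vectors still to come. Then $S_0=0$ and $\Phi_0=1$, and reading a further spike $(a,x)$ gives
\begin{equation}\label{rec}
S_{\nu+1}=S_\nu+\bg_a(x),\qquad \Phi_{\nu+1}(M)=\Phi_\nu(M+\bg_a(x))\,Q_a(x,S_\nu,M).
\end{equation}
Write $[M^\beta]\Phi$ for the coefficient of $M^\beta$ in $\Phi$. At level $\nu\le k$ keep the numbers
\begin{equation}\label{coord}
S_\nu^\alpha\,[M^\beta]\Phi_\nu,\qquad|\alpha|\le(k-\nu)q,\quad|\beta|\le\nu q,
\end{equation}
where $\alpha,\beta$ are multi-indices. By~\eqref{rec}, each number at level $\nu+1$ is a linear combination of those at level $\nu$, with coefficients that are polynomials in $x$ determined by~$a$. This defines $A_a(x)$, level $k$ being sent to zero. For a list of $n\le k$ spikes, \eqref{prodQ} is $\Phi_n(0)$, the coordinate with $\alpha=\beta=0$.

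Multiply by a rational approximation to $e^{-j\gamma}$ with relative error at most $2^{-4k}$. By~\eqref{Rt}, the result is a graded product satisfying~\eqref{rel}. Its dimension is at most $(k+1)(kq+1)^{2|\cA_j||\cC|}$, which is $k^{O(j)}$ under (S) or~(E).

\emph{Step 3: case~{\rm(A)}.} Put $w(c):=c$ for $c>2\log_2k$ and $w(c):=0$ otherwise, and let $w(\alpha):=\sum_{a,c}w(c)\alpha_{a,c}$. Multiply $h_c$ in~\eqref{sep} by $z^{w(c)}$. Each monomial $L^\alpha M^\beta$ of $Q_a$ acquires the factor $z^{w(\alpha)+w(\beta)}$. For complex $|z|\le2$ the influxes move by
\[
O\Bigl(k\sum_{c>2\log_2k}2^{-c}\Bigr)=O(1/k).
\]
So each of the at most $k$ factors in~\eqref{prodQ} is multiplied by $1+O(1/k)$, and their product by $O(1)$. By Cauchy's estimates, deleting the powers of $z$ above $z^{3k}$ and then putting $z=1$ causes a relative error $O(2^{-3k})$.

To compute this truncated product, replace~\eqref{coord} by the numbers $S_\nu^\alpha[M^\beta z^e]\Phi_\nu$, subject in addition to
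\[
w(\beta)\le e\le3k-w(\alpha).
\]
Coefficients violating the first inequality vanish. A factor $S_\nu^{\alpha'}$ supplied by $Q_a$ in~\eqref{rec} uses at least $w(\alpha')$ powers of $z$, so the second inequality passes from level $\nu+1$ back to level~$\nu$. The recursion is thus closed, and the output is the sum over $e$ of the coordinates with $\alpha=\beta=0$.

It remains to count the multi-indices. Their $O(j\ln k)$ entries with $w(c)=0$ can be chosen in $\exp\{O(j\ln^2k)\}$ ways. For any $\eta>0$, the number of choices of the other entries with total weight at most $3k$ does not exceed
\[
e^{3k\eta}\prod_{c\ge1}(1-e^{-c\eta})^{-|\cA_j|}\le\exp\{3k\eta+2|\cA_j|/\eta\}.
\]
Taking $\eta=\sqrt{j/k}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmDim}]
We may assume that $k$ is large. Choose $m=O(k)$ so that the right-hand side of~\eqref{mix} is at most $2^{-2k}$. Put
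\begin{align*}
&s=\tau=\lceil2\sqrt{k/\ln k}\,\rceil&&\mbox{under (S) or (E)},\\
&s=\lceil3k^{2/3}/\ln k\rceil,\quad\tau=\lceil k^{1/3}\rceil&&\mbox{under (A)}.
\end{align*}
In both cases $s\tau\ln s\sim2k$. Call a block \emph{thin} if it has at most $s$ spikes, and \emph{thick} otherwise. Let $\chi$ be the indicator of being thin, and $f_0$ the indicator of the empty block. For $1\le t\le m$ define
\begin{multline}\label{ren}
f_t(\bx_t):=\sum_{j=1}^{\min(\tau,t)}\int(\chi f_{t-j})(\bx_{t-j})\prod_{t-j<t'<t}(1-\chi(\bx_{t'}))\\
\times\tilde p_j(\bx_{t-j},\ldots,\bx_t)\,d\bx_{t-j}\cdots d\bx_{t-1}.
\end{multline}
Let $f$ be obtained from $f_m$ by integrating out the spikes of the dummy neuron.

First we bound the error. Cut a history $\bx_0,\ldots,\bx_m$, with $\bx_0$ empty, into segments at its thin blocks, consecutive segments sharing an end block. Call the history \emph{good} if each segment makes at most $\tau$ steps and contains at most $k$ spikes. Unfolding~\eqref{ren} shows that $f_m$ is the integral, over the earlier blocks of good histories, of the product of the functions $\tilde p_j$ along the segments. By~\eqref{rel}, this product is the true density of the history times $1+O(m2^{-2k})$.

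A history that is not good contains either $\tau$ consecutive thick blocks, or at most $\tau+1$ consecutive blocks holding more than $k$ spikes. The block sizes are independent and Poisson, so the probability of this is at most
\[
m\Bigl(\frac{\gamma^s}{s!}\Bigr)^{\tau}+m\,\frac{(\gamma(\tau+1))^k}{k!}\le e^{-(2-o(1))k}.
\]
Together with~\eqref{mix}, this gives $\int|f-\psi|\,d\bx\le2^{-k}$.

Next we bound the dimension. Split the unfolded integral for $f_t$ according to the label sequence of the merged history. Each part integrates a rational polynomial of degree $k^{O(1)}$ over at most $mk$ phases, which are ordered among themselves and relative to the phases of~$\bx_t$. Each integration raises the degree by at most one. So, for each label sequence, $f_t$ is a rational polynomial of degree at most $\Delta=k^{O(1)}$, uniformly in $t\le m$. By Lemma~\ref{LemOps}(c), $\chi f_t$ has dimension $k^{O(s)}$. This is why the dimension does not accumulate along the history.

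The function $1-\chi$ has dimension $s+2$, since it only requires counting up to $s+1$. Lemma~\ref{LemOps}(a),(b), applied once to~\eqref{ren}, now shows that each $f_t$, and also $f$, is a graded product of dimension at most
\[
\tau\,k^{O(s)}(s+2)^{\tau}\max_{j\le\tau}\dim\tilde p_j.
\]
Lemma~\ref{LemSeg} and the choice of $s$ and $\tau$ give~\eqref{main}. Theorem~\ref{ThmDim} is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAlg}]
For an effective network, the interpolants and Taylor polynomials in Step~1 of Lemma~\ref{LemSeg} can be computed in time $k^{O(1)}$, with dyadic rounding. All later operations are exact. The matrices of $\tilde p_j$ are found by expanding~\eqref{rec}, modulo $z^{3k+1}$ in case~(A). This takes time polynomial in the bound on their dimension.

For $t=1,\ldots,m$, form the matrices of~\eqref{ren} as in Lemma~\ref{LemOps}, from the stored coefficients of the functions $\chi f_{t-j}$. Their entries have degree $k^{O(1)}$. Then multiply out~\eqref{mp} for each label sequence of length at most~$s$. This involves polynomials with $k^{O(s)}$ coefficients and yields $\chi f_t$, which has degree at most $\Delta$ and is stored. The total number of arithmetic operations is polynomial in the bound~\eqref{main}.

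The stored coefficients enter only through the vector $\bv$ of Lemma~\ref{LemOps}(c), and hence linearly. So every number that occurs is a sum of at most $\exp\{k^{O(1)}\}$ products of $k^{O(1)}$ factors. Each factor is a dyadic rational with $k^{O(1)}$ bits or the reciprocal of an integer of size $k^{O(1)}$. All numbers therefore have $k^{O(1)}$ bits.

Finally, the indicator that neuron $i$ has $n_i\le k$ spikes, for each $i$, is a polynomial matrix product of dimension at most $(k+1)^N$. Multiplying $f$ by it and integrating out all labels gives the joint law of the spike numbers. The firing rate of a neuron is its mean spike number divided by~$\Theta$. We obtain it with error at most $k2^{-k}+\exn(|X_1|;|X_1|>k)$, so it suffices to run the algorithm with $2k$ in place of~$k$. Theorem~\ref{ThmAlg} is proved.
\end{proof}

\section{A lower bound for the dimension}
\label{secLow}

From now on $\Theta=1$, $r_i\equiv1$, and all the kernels equal the indicator of $(0,1]$. We call such networks \emph{rectangular}. They satisfy~(S), and the order of phases is the order in time. The spike trains of any hidden Markov model with $D$ states then have a density of the form~\eqref{mp}, so the next theorem applies to approximation by such models as well.

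\begin{thm}\label{ThmLow}
There are constants $c,\rho_0>0$ and a rectangular network of $49$ neurons, with integer $v_i$ and $W_{ij}$ and the common activation function
\begin{equation}\label{clip}
\varsigma(x)=\mu+\lambda\min\{(x-1)^+,1\},
\end{equation}
such that, for Lebesgue almost every $(\lambda,\mu)\in(0,\rho_0)^2$,
\[
D(k)\ge\exp\{c\,k^{1/2}(\ln k)^{-3/2}\}\qquad\mbox{for all large }k.
\]
For these parameter values, $\ln D(k)=k^{1/2+o(1)}$.
\end{thm}

We will view the window as a queue: firing \emph{pushes} a spike at the back, and one time unit later that spike is \emph{popped} from the front. Let $\bn\in\Z_+^N$ be the vector of spike counts in the window, and consider rates
\begin{equation}\label{fam}
R_i=\lambda\varphi_i(\bn)+\mu\theta(\bn),\qquad\varphi_i\in\{0,1\},\quad\theta\in[1/2,1].
\end{equation}
Write $\pi_{\lambda,\mu}$ for the stationary law. A \emph{run} is a finite sequence of pushes and pops that starts from the empty queue, never returns to it, and pushes a spike of neuron $i$ only when $\varphi_i(\bn)=1$. Pops may occur at any moment. The term $\mu\theta$ allows the network to break these rules, but the runs can still be recovered from its stationary law.

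\begin{lemm}\label{LemAn}
Put $\rho:=1/(8N)$. For each measurable function $g$ of the state with values in $[0,1]$, the mean $\pi_{\lambda,\mu}(g)$ extends analytically to a neighbourhood of the bidisc $|\lambda|,|\mu|\le\rho$, where its modulus is at most~$3$.

Let $E$ be an event that excludes the empty state and depends only on the two sequences of labels in the older and newer halves of the window. Let $d$ be the least number of pushes in a run whose final queue can be split into such a pair of sequences belonging to~$E$. Then
\[
\pi_{\lambda,0}(E)=V\lambda^d+O(\lambda^{d+1}),\qquad V\ge2^{-d}/d!\,.
\]
If there is no such run, then $\pi_{\lambda,0}(E)\equiv0$.
\end{lemm}

\begin{proof}
Observe the stationary network at time~$0$. If its window is not empty, list the spikes $(i_1,t_1),\ldots,(i_n,t_n)$ fired since it was last empty. The $n$ gaps $t_2-t_1,\ldots,t_n-t_{n-1},-t_n$ lie in $(0,1)$. By the Markov property, the density of this list is the stationary probability of the empty state times
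\begin{equation}\label{cluster}
\prod_{\nu\le n}R_{i_\nu}(t_\nu)\,\exp\Bigl\{-\int_{t_1}^0\sum_{i=1}^NR_i(t)\,dt\Bigr\}.
\end{equation}
Let $\Gamma(g)$ be the integral of~\eqref{cluster} times the value of $g$ at the final state, summed over $n\ge1$ and the labels. Then
\[
\pi_{\lambda,\mu}(g)=\frac{g(\varnothing)+\Gamma(g)}{1+\Gamma(1)}.
\]
On the bidisc $\sum_i|R_i|\le1/4$, so the $n$th term of $\Gamma(g)$ is bounded by $(e^{1/4}/4)^n$. Since $e^{1/4}/4<1/3$, we have $|\Gamma(g)|\le1/2$ on a slightly larger bidisc, and the first assertion follows.

When $\mu=0$, the expression~\eqref{cluster} vanishes unless the pushes at times $t_\nu$ and the pops at times $t_\nu+1<0$ form a run. If they do, it equals $\lambda^n(1+O(\lambda))$. This gives the remaining assertions, with $V$ the total volume of the timings of the shortest runs ending in~$E$, provided we bound this volume from below.

Every run has a timing: place each push, and finally the observation time, strictly between the preceding move and the next scheduled pop. Shift the observation time to~$0$. An increasing homeomorphism of $\R$ that fixes $0$ and commutes with the unit shift preserves the order of the moves. Using one, we can make $-1/2$ split the final queue at any prescribed place. The admissible timings thus contain a non-empty open set, specified by the signs of $t_\nu-t_{\nu'}$, $t_\nu-t_{\nu'}-1$, $t_\nu$, $t_\nu+1/2$ and $t_\nu+1$. These signs are determined by the integer parts of the $2t_\nu$ and the order of their fractional parts. Each cell specified by the latter data has volume $2^{-d}/d!$, and the open set contains at least one cell.
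\end{proof}

The rates depend only on the counts, and not on the order of the spikes. The following device lets them read both ends of the queue. Assign to each neuron an edge of a directed graph, and for a vertex $\xi$ put
\[
\partial(\xi):=\sum_{i:\ \mbox{\scriptsize edge $i$ ends at }\xi}n_i\ -\sum_{i:\ \mbox{\scriptsize edge $i$ starts at }\xi}n_i.
\]
Suppose that the edges in the queue form a walk. Call its first vertex the \emph{head} and its last vertex the \emph{tail}. The sum telescopes:
\begin{equation}\label{tele}
\partial(\xi)=\mathbf{1}(\xi=\mbox{tail})-\mathbf{1}(\xi=\mbox{head}).
\end{equation}
So the counts determine the head and the tail whenever these differ.

\begin{proof}[Proof of Theorem~\ref{ThmLow}]
We first construct a network whose shortest runs write palindromes. A vertex consists of a parity and one of six symbols: the \emph{plain} symbols $0,1$, the symbols $\hat0,\hat1$, and the \emph{markers} $\#_0,\#_1$. Every edge reverses the parity. We write a walk as the word formed by the symbols of its vertices. Its head and tail determine whether its number $n$ of edges is odd or even. The rules are as follows, where $a\in\{0,1\}$.
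\[
\begin{array}{c|c|c|c|c}
\mbox{rule}&n&\mbox{head}&\mbox{tail}&\mbox{symbol appended}\\ \hline
1&\mbox{odd}&a\mbox{ or }\hat a&\mbox{plain}&a\\
2&\mbox{odd}&\mbox{marker}&\mbox{plain}&\hat a\\
3&\mbox{even}&\mbox{marker}&\hat a&\#_a\\
4&\mbox{odd}&\mbox{marker}&\#_a&a
\end{array}
\]
With parities included, the table lists $16+16+8+8$ triples $(\xi,\xi',\xi'')$ of head, tail and appended vertex, always with $\xi\ne\xi'$. For each triple take a neuron with edge $\xi'\to\xi''$ and influx $\partial(\xi')-\partial(\xi)$. By~\eqref{tele}, on a walk this influx equals $2$ if the head is $\xi$ and the tail is $\xi'$, and is at most $1$ otherwise. The $49$th neuron has influx $2-\sum_in_i$, and its edge is a walk $\#_00$.

With activation~\eqref{clip}, the rates have the form~\eqref{fam} with $\theta=1$ and $\varphi_i=\mathbf{1}(J_i\ge2)$. By induction, the queue in any run is a walk, which starts as $\#_00$ and is extended according to the table.

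Call the queue a \emph{checkpoint} if it reads $\#w$, where $\#$ is a marker and $w$ is a plain word of odd length. To reach another checkpoint, a run must apply rules 2, 3 and~4 before its next pop. Indeed, an earlier pop leaves either no marker at all, or a single marker at the tail with no further push possible. The queue thus becomes $\#w\hat a\#_aa$, and the old marker must be popped next. Until the new marker reaches the head, only rule~1 applies. It copies each symbol at most once, since a push makes $n$ even. So the next checkpoint, if there is one, is
\[
\#_a\,a\,w',\qquad w'\mbox{ a subsequence of }wa,
\]
and it is reached after $|aw'|+2$ pushes. The choice $w'=wa$ is possible, and it is the only choice that increases the length of the plain word, namely by two.

A run ending at a checkpoint with $|w|=2b+1$ must therefore visit checkpoints with each of the lengths $3,5,\ldots,2b+1$. It makes at least
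\[
d:=1+\sum_{i=1}^b(2i+3)=b^2+4b+1
\]
pushes. Equality forces $w=y_b\cdots y_1\,0\,y_1\cdots y_b$ for some $y\in\{0,1\}^b$, and every $y$ can be obtained with $d$ pushes.

For $y,y'\in\{0,1\}^b$, let $E_y$ be the event that the edges in the older half of the window end in the symbols $y_b,\ldots,y_1,0$, in this order, and that the first of them starts at a marker. Let $E'_{y'}$ be the event that the edges in the newer half end in $y'_1,\ldots,y'_b$. Consider the matrix of size $K:=2^b$
\[
P_b(\lambda,\mu):=\bigl(\pi_{\lambda,\mu}(E_y\cap E'_{y'})\bigr)_{y,y'}.
\]
By Lemma~\ref{LemAn}, $\lambda^{-d}P_b(\lambda,0)$ tends, as $\lambda\to0$, to a diagonal matrix with diagonal entries at least $2^{-d}/d!$. Hence
\begin{equation}\label{det0}
\det P_b(\lambda,0)=V_b\lambda^{dK}(1+O(\lambda)),\qquad V_b\ge(2^{-d}/d!)^K,
\end{equation}
while $|\det P_b|\le(3K)^K$ on the bidisc.

To pass to positive $\mu$ we use Cartan's estimate \cite[Chapter~I, Theorem~11]{Levin}. It states that, if $F$ is analytic in $|z|\le2e\rho_0$, $F(0)=1$ and $0<\eta<1$, then
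\[
\ln|F(z)|\ge-\Bigl(2+\ln\frac{3e}{2\eta}\Bigr)\ln\max_{|\zeta|=2e\rho_0}|F(\zeta)|
\]
for all $|z|\le\rho_0$ outside a family of discs whose radii sum to at most $4\eta\rho_0$. Take $\rho_0=\rho/(2e)$ and $\eta=b^{-2}$.

Apply the estimate first to $\det P_b(\lambda,0)/(V_b\lambda^{dK})$. By~\eqref{det0}, the logarithm of its maximum is $O(Kb^2\ln b)$. Discarding also the values $\lambda<b^{-2}$, we obtain
\[
\ln|\det P_b(\lambda,0)|\ge-C_2Kb^2\ln^2b
\]
for $\lambda\in(0,\rho_0)$ outside a set of measure $O(b^{-2})$. For each remaining $\lambda$, apply the estimate to $\mu\mapsto\det P_b(\lambda,\mu)/\det P_b(\lambda,0)$. By Fubini's theorem,
\begin{equation}\label{det}
\ln|\det P_b(\lambda,\mu)|\ge-C_3Kb^2\ln^3b
\end{equation}
on $(0,\rho_0)^2$ outside a set of area $O(b^{-2})$. By the Borel--Cantelli lemma, almost every $(\lambda,\mu)$ satisfies~\eqref{det} for all large~$b$.

Fix such a pair, and let $f$ be a matrix product of dimension $D$ within $2^{-k}$ of~$\psi$. Splitting~\eqref{mp} at the middle of the window shows that the matrix of the integrals of $f$ over the events $E_y\cap E'_{y'}$ has rank at most~$D$. These events are disjoint. So this matrix is within $2^{-k}$ of $P_b$ in operator norm, and $\|P_b\|\le1$. If $D\le K/2$, at least half of the singular values of $P_b$ are therefore at most $2^{-k}$, and $|\det P_b|\le2^{-kK/2}$. This contradicts~\eqref{det} when $b=\lfloor c'k^{1/2}(\ln k)^{-3/2}\rfloor$, the constant $c'>0$ is small and $k$ is large. Hence $D(k)>2^{b-1}$. The last assertion of the theorem follows from this and Theorem~\ref{ThmDim}.
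\end{proof}

\section{Computing the stationary distribution by other means}
\label{secComp}

Theorem~\ref{ThmLow} leaves open the possibility that a single firing rate could be found faster, without representing the density at all. We now exclude this under a standard complexity assumption.

The exponential time hypothesis (ETH) states that, for some $c>0$, satisfiability of 3-CNF formulae with $n$ variables cannot be decided in time $O(2^{cn})$. By the sparsification lemma~\cite{IPZ}, it implies that satisfiability of 3-CNF formulae with at most $m$ variables and $m$ clauses cannot be decided in time $2^{o(m)}$.

Fix $N$ and $0<\underline\varsigma<\overline\varsigma$. The input of the \emph{rate problem} consists of an integer $k\ge2$ and an $L$-bit description of a rectangular network of $N$ neurons. The network has $v_i=0$, non-negative integer weights, and non-decreasing piecewise linear activation functions with rational vertices and values in $[\underline\varsigma,\overline\varsigma]$. The task is to find the stationary firing rate of neuron $N$ with error at most~$2^{-k}$.

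\begin{thm}\label{ThmETH}
The rate problem can be solved in time $L^{O(1)}\exp\{O(\sqrt{k\ln k})\}$. For $N=1057$ and suitable fixed $\underline\varsigma,\overline\varsigma$, no deterministic algorithm solves it in time $(kL)^{O(1)}$ unless $\mathrm{P}=\mathrm{NP}$, or in time $L^{O(1)}\exp\{o(\sqrt{k/\ln k})\}$ unless ETH fails.
\end{thm}

\begin{proof}
For rectangular networks, the algorithm of Theorem~\ref{ThmAlg} uses only the table of the rates at counts of size $O(k)$, rounded to $O(k)$ digits. Its constants depend only on $N$, $\underline\varsigma$ and $\overline\varsigma$. This proves the first assertion.

For the second, take a 3-CNF formula. By adding variables and repeating clauses, we may assume that it has $m$ variables and $m$ clauses, with $m$ even. We will make the queue guess an assignment and then check one clause each time it circulates.

\emph{Step 1: the runs.} The vertices are the elements of $\{0,1\}^5$ and a start vertex $\xi_0=*$. Take one neuron for each of the $33\cdot32$ edges that do not end at~$*$. Add an output neuron, numbered $N=1057$, whose spikes are ignored by all the rules.

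Put $d:=m(m+1)$, and write $t\in\{1,\ldots,d\}$ as $t=jm+p$ with $0\le j\le m$ and $1\le p\le m$. An assignment $y\in\{0,1\}^m$ defines the walk $\xi_0,\ldots,\xi_d$ with
\begin{equation}\label{walk}
\xi_t=\bigl(t\bmod2,\ j\bmod2,\ \mathbf{1}(p\le j),\ y_p,\ z_t\bigr).
\end{equation}
Here $z_t=1$ if $j=0$ or if clause $j$ is satisfied by one of $y_1,\ldots,y_p$, and $z_t=0$ otherwise. Say that a segment of such a walk is \emph{ready at~$t$} if it is $\xi_0,\ldots,\xi_t$ with $t<m$, or $\xi_{t-m+1},\ldots,\xi_t$ with $t\ge m$. A queue with no edges is ready at~$0$.

The counts of a segment determine whether it is ready and, if so, its head, its tail and~$t$. For segments starting at $*$ this follows from~\eqref{tele}, since $t$ is the number of edges. Any other non-empty segment is ready exactly when it has $m-1$ edges. Its head and tail then differ in the first coordinate, so~\eqref{tele} identifies them, and we know the multiset of its $m$ vertices. Exactly $p$ of these agree with the tail in the second coordinate. The sum of their third coordinates is
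\[
\min(p,j)+(j-1-p)^+\in\{j-1,j\},
\]
which, together with $j\bmod2$, determines~$j$.

Allow pushes only when the queue is ready at some~$t$. If $t<m$, allow the edges from $\xi_t$ to both possible values of $\xi_{t+1}$. If $t\ge m$, $p=m$ and $z_t=0$, allow nothing. In the remaining cases, allow the edge $\xi_t\to\xi_{t+1}$ when $t<d$, and the output neuron when $t=d$. Here $\xi_{t+1}$ is determined by $t$, the fourth coordinate of the head and the fifth coordinate of the tail. This procedure defines functions $\varphi_i$ of the counts, computable in polynomial time. We put $\varphi_i=0$ wherever the decoding fails.

By induction, the edges in the queue of any run form a segment of a walk~\eqref{walk}, with at most $m$ edges. After a premature pop, no edge can be pushed until all the edges have left. Consequently, a run can reach $\varphi_N=1$ if and only if the formula is satisfiable, and the shortest such runs have $d$ pushes.

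\emph{Step 2: the network.} Put $W_{ij}=(m+1)^{j-1}$ for $j<N$, $W_{iN}=0$, and $H:=(m+1)^{N-1}$. All neurons have the same influx $J$. Along any run, its digits in base $m+1$ are the counts $n_1,\ldots,n_{N-1}$. We may thus regard $\varphi_i$ as a function of the integer $J$, equal to zero for $J\ge H$. Let
\[
\theta(J):=\frac12+\frac{\min(J,H)}{2H},\qquad\varsigma_i(J):=\lambda\varphi_i(J)+\mu\theta(J),
\]
with linear interpolation between integers and constant continuation to $J<0$. With $\rho$ from Lemma~\ref{LemAn}, put $\mu_0:=2^{-9}\rho$ and $\lambda_0:=\mu_0/(2H)$. For
\[
0\le\lambda\le\lambda_0,\qquad\mu_0\le\mu\le2\mu_0,
\]
each unit step in $[0,H]$ increases $\mu\theta$ by at least~$\lambda$. So the $\varsigma_i$ are non-decreasing, and their values lie between $\underline\varsigma:=\mu_0/2$ and $\overline\varsigma:=3\mu_0$. They have $m^{O(1)}$ linear pieces.

By Lemma~\ref{LemAn}, the firing rate of the output neuron,
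\[
F(\lambda,\mu)=\lambda\pi_{\lambda,\mu}(\varphi_N)+\mu\pi_{\lambda,\mu}(\theta),
\]
is analytic with $|F|\le1$ for $|\lambda|,|\mu|\le\rho$. Its Taylor coefficient $V$ at $\lambda^{d+1}\mu^0$ is zero if the formula is unsatisfiable, and at least $2^{-d}/d!$ otherwise.

\emph{Step 3: interpolation.} For an integer $M>d$, let $F_M$ be the Taylor polynomial of $F$ of degree $M$ in each variable. Consider the nodes
\[
(\lambda,\mu)=(\lambda_0u,\ \mu_0(1+u')),\qquad u,u'\in\{0,1/M,\ldots,1\}.
\]
Both coordinates are at most $2^{-8}\rho$, so Cauchy's estimates give $|F-F_M|\le2^{-8M}$ at every node. Solving the rate problem with $k=8M$ thus gives the values of $F_M$ at the nodes with error at most $2^{1-8M}$.

The Lagrange basis polynomials $\ell_0,\ldots,\ell_M$ of the points $0,1/M,\ldots,1$ satisfy
\[
\sum_{a=0}^M\max_{|u|\le1}|\ell_a(u)|\le\sum_{a=0}^M\frac{(2M)^M}{a!\,(M-a)!}\le(4e)^M,
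\]
the maximum being over complex~$u$. Interpolate in both variables, put $u'=-1$, and take the coefficient of $u^{d+1}$. This gives $V\lambda_0^{d+1}$ with error at most $(4e)^{2M}2^{1-8M}\le2^{1-M}$. Since $\ln(1/\lambda_0)=O(\ln m)$, we can make this error smaller than $\lambda_0^{d+1}2^{-d-1}/d!$ by choosing $M=O(m^2\ln m)$.

Satisfiability is therefore decided by solving $(M+1)^2$ instances of the rate problem with $L=m^{O(1)}$ and $k=O(m^2\ln m)$, together with polynomial additional work. Since $\sqrt{k/\ln k}=O(m)$, both lower bounds follow. Theorem~\ref{ThmETH} is proved.
\end{proof}

\end{document}
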